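\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Passes and Memory for Robust Vertex Enumeration\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S\subset\mathbb{R}^m$ be a set of $n$ points of diameter $R$. Suppose its convex hull has at most $K$ vertices, each at distance at least $\gamma R$ from the hull of the other vertices. The {\it All Vertex Triangle Algorithm} (AVTA) of Awasthi, Kalantari and Zhang finds the vertices while storing $O(K)$ points, but it scans the data once for each vertex. We study how far the number of scans can be reduced in the streaming model, where only passes and memory are charged.

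Our main result is an unconditional lower bound. If $K\geq\gamma^{-12}$ and $\gamma^2p^3\leq 1/128$, every randomized algorithm that makes $p$ passes needs $K^{\Omega(1/(\gamma^2p^3))}$ bits of memory, even to count the vertices. The hard inputs have dimension at most $K$ and up to $K^{1/(\gamma p)^2}$ points.

The cubic dependence on $p$ is the right one. We give a $p$-pass algorithm that stores $K^{O(1/(\gamma^2p^3)+\log 2p)}$ points. This matches the lower bound, up to the constant in the exponent, whenever $\gamma^2p^3\log 2p$ is below an absolute constant. We also give a randomized algorithm that stores $K^{O(1)}$ points and makes $O(\gamma^{-2/3}\log^2(2/\gamma))$ passes, which is optimal for $K\geq \gamma^{-12}$ up to the logarithmic factor. Finally, with the same $O(K)$ memory as AVTA, $O(1/\gamma)$ passes suffice deterministically.
\end{abstract}

\section{Introduction}

This article concerns the {\it irredundancy problem}: given $S=\{v_1,\dots,v_n\}\subset\mathbb{R}^m$, find the set $\overline S$ of vertices of $\conv(S)$. \citet{akz} showed that the problem has a fast solution in any dimension when the hull is {\it robust}. If there are $K$ vertices, each at distance at least $\gamma R$ from the hull of the other vertices, their algorithm AVTA takes $O(nK(m+\gamma^{-2}))$ operations.

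AVTA is meant for inputs with $n\gg K$. Like the method of \citet{clarkson}, it keeps only the vertices found so far, and it obtains each new vertex by maximizing a linear function over all of $S$. Each function depends on the earlier answers, so the data is read about $K$ times in succession. When $S$ does not fit in memory, these scans are a major cost. We ask whether robustness, which makes the arithmetic cheap, also makes the scans avoidable.

Multi-pass convex hulls have mostly been studied in low dimensions, see \citet{chanchen} and \citet{flt}. Lower bounds of the form $n^{\Omega(1/p)}$ for $p$ passes are known for low-dimensional linear programming \citep{guha,assadi}. Constructions in fixed dimension cannot give strong bounds here, because a robust hull can then be recovered from a net of size $\gamma^{-O(1)}$ (Lemma~\ref{lemexact}). \citet{bbkly} give one-pass lower bounds and planar multi-pass algorithms for approximate hulls, and \citet{agarwal} give one-pass lower bounds for extent problems in high dimensions. We know of no earlier multi-pass lower bound for robust hulls.

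In high dimensions, the known alternative to AVTA is to maximize many random linear functions in a single pass \citep{damle}. By the random separating hyperplane theorem of \citet{bkk}, $K^{O(1/\gamma^2)}$ functions suffice. Thus one may use $O(K)$ passes with linear memory, or one pass with memory exponential in $\gamma^{-2}$. We determine what happens in between.

Let $R$ be the diameter of $S$. Following \citet{akz}, put
\[
\gamma_*=\frac1R\min_{v\in\overline S}d\big(v,\conv(\overline S\setminus\{v\})\big),\qquad
\sigma_*=\frac1R\min_{v\in\overline S}d\big(v,\conv(S\setminus\{v\})\big),
\]
so that $\sigma_*\leq\gamma_*$. We call $S$ a $(K,\gamma)$-{\it input} if $2\leq|\overline S|\leq K$ and $\gamma_*\geq\gamma$. For these inputs we prove the following.

(1) If $K\geq\gamma^{-12}$ and $\gamma^2p^3\leq1/128$, then $p$ passes require $K^{1/(1280\gamma^2p^3)}$ bits of memory. This holds even under the stronger promise $\sigma_*\geq\gamma$ (Theorem~\ref{thmlower}).

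(2) With $O(K)$ stored points, $O(1/\gamma)$ passes suffice (Theorem~\ref{thmlinear}).

(3) With $K^{O(1/(\gamma^2p^3)+\log2p)}$ stored points, $p$ passes suffice (Theorem~\ref{thmupper}).

(4) With $K^{O(1)}$ stored points, $O(\gamma^{-2/3}\log^2(2/\gamma))$ passes suffice (Theorem~\ref{thmpoly}).

The upper bounds do not depend on $n$ or $m$. All four results concern passes and memory only, and we make no claim about running time. Table~\ref{tab} summarizes them.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Restriction & Necessary & Sufficient\\ \hline
$p$ passes, $\gamma^2p^3\log2p\leq c$ & $K^{\Omega(1/(\gamma^2p^3))}$ points & $K^{O(1/(\gamma^2p^3))}$ points\\
$K^{O(1)}$ points & $\Omega(\gamma^{-2/3})$ passes & $O(\gamma^{-2/3}\log^2(2/\gamma))$ passes\\
$O(K)$ points & $\Omega(\gamma^{-2/3})$ passes & $O(\gamma^{-1})$ passes\\ \hline
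\end{tabular}
\caption{Worst-case bounds for $K\geq\gamma^{-12}$, with $n$ unrestricted. Here $c>0$ is an absolute constant.}\label{tab}
\end{table}

The exponent $2/3$ also occurs in ball-oracle acceleration \citep{carmon} and in oracle lower bounds for linear separability \citep{kornowski}. Those results concern a single convex program accessed through a prescribed oracle. Our lower bound allows the algorithm to compute anything during a pass, and our upper bounds find all vertices at once.

The article is organized as follows. Section~\ref{secreview} reviews the model and some known tools. Section~\ref{seclower} proves the lower bound. Section~\ref{secdist} studies the distance to a working hull and proves (2). Section~\ref{secactive} introduces the potential function used for (3) in Section~\ref{secupper} and for (4) in Section~\ref{secpoly}.

\section{Review of the Streaming Model and Gaussian Estimates}\label{secreview}

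An algorithm is given $K\geq3$, $\gamma\in(0,1)$ and $m$. In each {\it pass} it reads $S$ in one fixed, adversarial order. Its {\it memory} is what it keeps from one point to the next, and its final memory determines its answer. Computation and read-only random bits are free. A randomized algorithm must be correct with probability at least $2/3$.

We say an algorithm {\it stores $M$ points} if it keeps at most $M$ input points and $O(M\log(M/\gamma))$ further bits. The lower bound counts bits and does not restrict their meaning.

Whenever we maximize a convex function over $S$, we break ties in favor of the lexicographically largest point. The result is then a vertex. In particular, repeatedly adding the point farthest from the current hull finds $\overline S$ in $K+1$ passes.

Let $g$ denote a standard Gaussian vector, and let $\omega(A)=\E\sup_{x\in A}g^Tx$ be the {\it Gaussian width} of $A$. It is invariant under translation. We use the following standard facts, see \citet{lt} and \citet{gordon}.

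\begin{prop}\label{propgauss}
(i) If $f$ is $\delta$-Lipschitz, then $\Pr(f(g)\leq\E f(g)-\tau\delta)\leq e^{-\tau^2/2}$ for $\tau\geq0$.

(ii) The hull of $K$ points in the unit ball has Gaussian width at most $\sqrt{2\ln K}$.

(iii) {\rm(Sudakov)} If $A$ contains $N$ points at pairwise distances at least $\delta$, then $\omega(A)\geq c_0\delta\sqrt{\ln N}$, where $c_0>0$ is an absolute constant.

(iv) {\rm(Gordon)} If $T$ is a set of unit vectors and $G$ is an $m'\times m$ standard Gaussian matrix, then $\inf_{x\in T}\norm{Gx}\geq\sqrt{m'-1}-\omega(T)-\tau$ with probability at least $1-e^{-\tau^2/2}$.
\end{prop}

The one-pass bound is essentially that of \citet{bkk}. We include the short proof.

\begin{prop}\label{propone}
A randomized one-pass algorithm finds the vertices of any $(K,\gamma)$-input while storing $K^{O(1/\gamma^2)}$ points.
\end{prop}

\begin{proof}
Fix $v\in\overline S$ and a unit vector $u$ with $u^T(v-v')\geq\gamma R$ for every other vertex $v'$. Write $g=\alpha u+g_\perp$ with $g_\perp\perp u$. With probability at least $1/2$ we have $g_\perp^T(v'-v)\leq R\sqrt{2\ln2K}$ for all $v'$. Independently, $\alpha>\gamma^{-1}\sqrt{2\ln2K}$ with probability $K^{-O(1/\gamma^2)}$. When both occur, $v$ maximizes $g^Tx$. So it suffices to keep the maximizers of $K^{O(1/\gamma^2)}$ independent vectors $g$.
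\end{proof}

\section{The Lower Bound}\label{seclower}

We attach a polytope to every node of a large tree. Each node points to one of its children, and its polytope contains all points belonging to the subtrees of the other children. The vertices of the whole set then lie along the one path that follows the pointers from the root.

\subsection{A Tree of Truncated Simplices}

Fix integers $p\geq1$ and $s\geq2$, put $L=2s$, and let $q\geq L$ be a prime. A {\it block} consists of $Lq$ coordinates, indexed by $\{0,\dots,L-1\}\times\mathbb{F}_q$. Let $\mathcal A$ be the set of the $N=q^s$ polynomials over $\mathbb F_q$ of degree less than $s$. For $a\in\mathcal A$ define
\[
I_a=\{(r,a(r)):0\leq r<L\},\qquad x_a=\frac1L\mathbf 1_{I_a},
\]
\[
T_a=\{e_k:k\notin I_a\}\cup\{(e_i+e_k)/2:\ i\in I_a,\ k\notin I_a\}.
\]
Cutting the unit simplex by a halfspace shows that $\conv(T_a)$ consists of all probability vectors on the block with mass at most $1/2$ on $I_a$. Distinct polynomials in $\mathcal A$ agree at fewer than $L/2$ points. Hence
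\begin{equation}\label{eqcode}
x_b\in\conv(T_a)\quad\text{for all } b\neq a.
\end{equation}

Our space has $p$ blocks, so $m=pLq$. A {\it node} of depth $j\leq p$ is a sequence $\nu=(b_1,\dots,b_j)\in\mathcal A^j$. Let $x(\nu)$ equal $x_{b_i}$ in block $i$ for $i\leq j$, and zero in the later blocks.

A {\it labeling} $F$ assigns a pointer $F(\nu)\in\mathcal A$ to each node of depth less than $p$, and a bit $F(\nu)$ to each node of depth $p$. To a node of depth $j<p$ we attach the set
\begin{equation}\label{eqgroup}
G(\nu)=\{x(\nu)+y+(p-j-1)e\}.
\end{equation}
Here $y$ ranges over $T_{F(\nu)}$, placed in block $j+1$, and $e$ ranges over the coordinate vectors of blocks $j+2,\dots,p$. The last term is omitted when $j=p-1$. At depth $p$, let $G(\nu)=\{x(\nu)\}$ if $F(\nu)=1$, and $G(\nu)=\emptyset$ otherwise.

Let $S_F$ be the union of all the sets $G(\nu)$. The {\it path} of $F$ consists of the nodes $\nu_j=(a_1,\dots,a_j)$, $0\leq j\leq p$, where $a_{j+1}=F(\nu_j)$.

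\begin{lemma}\label{lemtree}
The vertex set of $\conv(S_F)$ is the disjoint union $G(\nu_0)\cup\dots\cup G(\nu_p)$. It has $K_0+F(\nu_p)\leq16p^2s^3q^2$ elements, where $K_0$ does not depend on $F$. Moreover,
\[
\sigma_*\geq\frac1{8\sqrt{sp^3}}.
\]
\end{lemma}

\begin{proof}
Every point of $S_F$ is nonnegative with coordinate sum $p$. In particular $R\leq\sqrt2\,p$.

Let $\nu$ be off the path. It begins with $(a_1,\dots,a_j,b)$ for some $j<p$ and $b\neq a_{j+1}$. A point of $G(\nu)$ agrees with $x(\nu_j)$ in the first $j$ blocks, equals $x_b$ in block $j+1$, and has mass $p-j-1$ in the later blocks. By (\ref{eqcode}) and (\ref{eqgroup}), it lies in $\conv(G(\nu_j))$.

Next, for each point $v$ attached to the path, we construct $u\in[0,1]^m$ such that
\begin{equation}\label{eqexpose}
\norm u^2\leq pL,\qquad u^Tv\geq p-\tfrac14,\qquad u^Tv'\leq p-\tfrac12
\end{equation}
for every other point $v'$ of the construction.

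Let $v=x(\nu_j)+y+(p-j-1)e$ with $j<p$. If $y=e_k$, put $u_y=e_k$. If $y=(e_i+e_k)/2$ with $i\in I_{a_{j+1}}$, put $u_y=e_i+e_k/2$. In both cases $u_y^Ty\geq3/4$, and $u_y^Ty'\leq1/2$ for every other $y'\in T_{a_{j+1}}$. Let $u$ equal $\mathbf 1_{I_{a_i}}$ in each block $i\leq j$, equal $u_y$ in block $j+1$, and equal $e$ in the later blocks. The first two inequalities in (\ref{eqexpose}) follow, using $L\geq4$.

For the third, let $v'\in G(\nu)$. The quantity $p-u^Tv'=\sum_k(1-u_k)v'_k$ is a sum of nonnegative terms, so it suffices to find some that add up to at least $1/2$.
\begin{itemize}
\item If $\nu$ does not begin with $\nu_j$, then for some $i\leq j$, block $i$ of $v'$ is either an element of $T_{a_i}$ or a vector $x_b$ with $b\neq a_i$. This block contributes at least $1/2$.
\item If $\nu$ properly extends $\nu_j$, then block $j+1$ of $v'$ is some $x_b$. Since $u_y^Tx_b\leq3/(2L)<1/2$, this block contributes at least $1/2$.
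\item If $\nu=\nu_j$, then $v'$ uses some $y'\neq y$, which contributes at least $1/2$, or some $e'\neq e$, which contributes $p-j-1\geq1$.
\end{itemize}
For $v=x(\nu_p)$, let $u$ equal $\mathbf 1_{I_{a_i}}$ in every block $i$. Only the first case then arises.

Thus the points attached to the path are distinct, and they are exactly the vertices. By (\ref{eqexpose}),
\[
\sigma_*\geq\frac{1}{4\sqrt{pL}\cdot\sqrt2\,p}=\frac1{8\sqrt{sp^3}}.
\]
Finally, $|T_a|=(L+1)L(q-1)$ for every $a$. So the number of vertices depends only on the bit $F(\nu_p)$, and is at most $p|T_a|\cdot pLq+1\leq2p^2L^3q^2$.
\end{proof}

\subsection{Following the Pointers}

Consider the following game on a uniformly random labeling of the $N$-ary tree of depth $h$. Player $j$ holds $F_j$, the labels at depth $j$. In each round, players $h,h-1,\dots,0$, in this order, each write $B$ bits on a shared board. At the end, the bit at the end of the path must be guessed from the board.

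This is the {\it tree pointer jumping} game. The next bound is standard; see \citet{ccm}, and \citet{mnsw} for the round elimination method. We prove it for completeness.

\begin{lemma}\label{lemgame}
If $h\leq p$, a protocol with $h$ rounds succeeds with probability at most $\frac12+h\sqrt{pB/N}$.
\end{lemma}

\begin{proof}
We use induction on $h$, the case $h=0$ being clear. We may fix the random bits of the protocol.

Let $\Pi$ be the first-round messages of players $h,\dots,1$, and let $Y_a$ be the labeling of the subtree below the child $a$ of the root. The $Y_a$ are independent, so the mutual informations satisfy $\sum_aI(\Pi;Y_a)\leq pB$. The root pointer $a_1$ is independent of $\Pi$ and the $Y_a$ jointly. By the inequalities of Pinsker and Jensen, $(a_1,\Pi,Y_{a_1})$ is within total variation distance $\sqrt{pB/N}$ of $(a_1,\Pi,Y)$, where $Y$ is an independent uniform labeling of depth $h-1$.

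We obtain a protocol for $Y$ as follows. The players draw $(a_1,\Pi)$ publicly and treat $Y$ as $Y_{a_1}$. The inputs that produce a given $\Pi$ form a product set, so $F_1,\dots,F_h$ are independent given $\Pi$. Each player can therefore complete $F_j$ privately, using its conditional distribution given $\Pi$ and that player's own part of $Y$. If this distribution is undefined, the player completes $F_j$ arbitrarily.

The players now run the remaining $h-1$ rounds. The messages of the old player $0$ can be computed from $a_1$ and the board. The success probability drops by at most $\sqrt{pB/N}$, and the induction hypothesis finishes the proof.
\end{proof}

The following is our main result.

\begin{thm}\label{thmlower}
Suppose $\gamma^2p^3\leq1/128$ and $K\geq\gamma^{-12}$. A randomized $p$-pass algorithm that computes $|\overline S|$ for every $(K,\gamma)$-input uses at least
\[
K^{1/(1280\,\gamma^2p^3)}
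\]
bits of memory. This holds even for inputs with $\sigma_*\geq\gamma$, $m\leq K$, $n\leq K^{1/(\gamma p)^2}$, and integer coordinates of $O(\log K)$ bits.
\end{thm}

\begin{proof}
Put $s=\lfloor1/(64\gamma^2p^3)\rfloor$. Then $s\geq2$ and $s\geq1/(128\gamma^2p^3)$. Choose a prime $q\in[K^{1/4}/2,K^{1/4}]$. The hypotheses give $\gamma<1/11$, and hence
\[
q\geq\gamma^{-3}/2\geq\max\{2s,36p^3\},\qquad q\geq K^{1/5}.
\]
By Lemma~\ref{lemtree}, each $S_F$ has $\sigma_*\geq\gamma$ and at most $\gamma^{-6}q^2\leq K$ vertices. Also $m=2spq\leq K$ and $n\leq2N^pK\leq K^{1/(\gamma p)^2}$. After multiplication by $L$, the coordinates are integers between $0$ and $pL$.

Present the sets $G(\nu)$ in order of decreasing depth. Player $j$ can generate the part of the stream at depth $j$. So an algorithm with $p$ passes and $B$ bits gives a protocol with $p$ rounds, in which each player writes down the memory of the algorithm. The number of vertices reveals $F(\nu_p)$. By Lemma~\ref{lemgame}, $p\sqrt{pB/N}\geq1/6$. Therefore
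\[
B\geq\frac{q^s}{36p^3}\geq q^{s-1}\geq K^{s/10}.\qedhere
\]
\end{proof}

\begin{remark}
AVTA can also return a subset of $S$ whose hull is within $tR$ of every point of $S$. When $t<\sigma_*$, such a subset contains all the vertices. So Theorem~\ref{thmlower} applies to this task as well, for every $t<\gamma$.
\end{remark}

\section{The Distance to a Working Hull}\label{secdist}

We turn to algorithms. After one pass, we may translate the first point to the origin and rescale so that the largest norm in $S$ is $1$. From now on $P=\conv(S)$ lies in the unit ball, and each vertex is at distance at least $\gamma$ from the hull of the other vertices.

We maintain a working set $Z\subseteq S$. Let $\pi(x)$ be the point of $\conv(Z)$ nearest to $x$, and put
\[
\varphi(x)=\norm{x-\pi(x)},\qquad w(x)=\frac{x-\pi(x)}{\varphi(x)}.
\]
We call $w(x)$ the {\it direction} of $x$. It is an arbitrary unit vector if $\varphi(x)=0$. The function $\varphi$ is convex, and it can only decrease as $Z$ grows. A {\it phase} with parameter $t$ starts with $\max_P\varphi\leq t$ and enlarges $Z$ until $\max_P\varphi\leq3t/4$.

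If $\varphi(x)>0$, then $w(x)^T(\pi(y)-\pi(x))\leq0$ for every $y$. Hence
\[
\varphi(x)+w(x)^T(y-x)=w(x)^T(y-\pi(x))\leq\varphi(y)\,w(x)^Tw(y),
\]
which we rewrite as
\begin{equation}\label{eqconvex}
\varphi(y)\geq\varphi(x)+w(x)^T(y-x)+\tfrac12\varphi(y)\norm{w(y)-w(x)}^2.
\end{equation}

The next lemma shows that a vertex gains from the addition of any point with a similar position and direction. Its proof is one step of the type taken by the Triangle Algorithm \citep{kalantari}. The idea of comparing the directions of nearly farthest points is from \citet{bhr}.

\begin{lemma}\label{lemprogress}
Let $0<r\leq1/4$, $t/2\leq\varphi(v)\leq t$ and $\varphi(x)\geq t/2$. If $\norm{w(x)-w(v)}\leq r$ and $\norm{x-v}\leq t/(4r)$, then
\[
d\big(v,\conv(Z\cup\{x\})\big)\leq\varphi(v)-r^2t/32.
\]
\end{lemma}

\begin{proof}
By (\ref{eqconvex}),
\[
w(v)^T(x-\pi(v))=\varphi(v)+w(v)^T(x-v)\geq\varphi(x)-(w(x)-w(v))^T(x-v)\geq t/4.
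\]
Also $\norm{x-\pi(v)}\leq t/(4r)+t\leq t/(2r)$. With $\alpha=r^2/2$, the squared distance from $v$ to $(1-\alpha)\pi(v)+\alpha x$ is at most
\[
\varphi(v)^2-\frac{\alpha t^2}4+\frac{\alpha^2t^2}{4r^2}=\varphi(v)^2-\frac{r^2t^2}{16}.
\]
The claim follows since $\varphi(v)\leq t$.
\end{proof}

\begin{thm}\label{thmlinear}
A deterministic algorithm finds the vertices of any $(K,\gamma)$-input in $O(1/\gamma)$ passes while storing $O(K)$ points.
\end{thm}

\begin{proof}
As in AVTA, $Z$ will contain only vertices. We start with one vertex and $t=2$. Once $t<\gamma$, robustness gives $Z=\overline S$. So it suffices to carry out a phase in $O(1/t)$ passes.

Put $r=\sqrt t/8$, $\beta=r^2t/128$, and
\[
\Psi(x)=\varphi(x)+\tfrac t8\norm x^2,\qquad \widetilde x=(x,w(x))\in\mathbb R^{2m}.
\]
We keep an upper bound $H$ for $\Psi$ on $P$, initially $9t/8$. While $H>3t/4$, we lower it by $\beta$ in two passes. Call $x\in P$ {\it high} if $\Psi(x)>H-\beta$. High points have $\varphi\geq t/2$.

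In the first pass, greedily select a maximal set $X$ of high input points with $\norm{\widetilde x-\widetilde y}>r/2$ for all distinct $x,y\in X$. In the second pass, find for each $x\in X$ the vertex $v_x$ that maximizes $(w(x)+tx/4)^Ty$. Then add these vertices to $Z$.

By (\ref{eqconvex}) and the choice of $v_x$,
\[
\Psi(v_x)\geq\Psi(x)+\tfrac12\varphi(v_x)\norm{w(v_x)-w(x)}^2+\tfrac t8\norm{v_x-x}^2.
\]
So $v_x$ is high, and $\frac t8\norm{\widetilde v_x-\widetilde x}^2<\beta$. That is, $\norm{\widetilde v_x-\widetilde x}<r/4$. The vertices $v_x$ are therefore distinct, and $|X|\leq K$.

Every high vertex $v$ has $\norm{\widetilde v-\widetilde v_x}\leq r$ for some $x\in X$. Since $r\leq t/(4r)$, Lemma~\ref{lemprogress} shows that $\varphi(v)$ drops by at least $\beta$. Now $\Psi\leq H-\beta$ at every vertex, and by convexity on all of $P$. The phase ends after $O(t/\beta)=O(1/t)$ such steps.
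\end{proof}

In Section~\ref{secupper} the working set will also contain points that are not vertices. The next lemma recovers the exact vertices from it. The test adapts the robust loners of \citet{agkm}, with shrunken copies of the hull in place of balls.

\begin{lemma}\label{lemexact}
If $\max_P\varphi\leq\gamma/100$, then two further passes find $\overline S$ deterministically while storing $O(|Z|)$ points.
\end{lemma}

\begin{proof}
Put $\varepsilon=\gamma/100$. For $x\in S$ let
\[
Z_x=\big\{z\in Z:\ d\big(z,\tfrac34x+\tfrac14\conv(Z)\big)\leq\varepsilon\big\}.
\]
Call $x$ {\it sharp} if some unit vector $u$ satisfies $u^T(x-z)\geq\gamma/4$ for all $z\in Z\setminus Z_x$, and fix such a vector $u(x)$. In the first pass, whenever $x$ is sharp and $Z_x$ has an unmarked element, store $x$ and mark all of $Z_x$. At most $|Z|$ points are stored. In the second pass, output the maximizer of $u(x)^Ty$ for each stored $x$. Every output is a vertex. We show that none is missed.

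For each vertex $v$, robustness gives a $1$-Lipschitz affine function $f_v$ that vanishes at $v$ and is at least $\gamma$ at the other vertices. Thus $f_v\geq0$ on $P$, and for $y\in P$ and $0\leq\alpha\leq1$,
\begin{equation}\label{eqcap}
f_v(y)\leq\alpha\gamma\quad\Longrightarrow\quad y\in(1-\alpha)v+\alpha P.
\end{equation}

Fix $v$. By (\ref{eqcap}), every $z\in Z$ with $f_v(z)\leq\gamma/4$ lies in $Z_v$, so $v$ is sharp. Since $\varphi(v)\leq\varepsilon$, some $z_*\in Z$ has $f_v(z_*)\leq\varepsilon$. This point is marked once $v$ has been read, so $z_*\in Z_x$ for a stored $x$. Then $\frac34f_v(x)\leq2\varepsilon$, and (\ref{eqcap}) gives $x\in0.97v+0.03P$.

Let $v'$ be the output for $x$. It is within $\varepsilon$ of a convex combination $y$ of $Z$. The quantity $u(x)^T(v'-z)$ is nonnegative on $Z$ and at least $\gamma/4$ outside $Z_x$. Hence the combination puts weight at least $0.96$ on $Z_x$. If $v'\neq v$, then $f_{v'}(x)\geq0.97\gamma$, so $f_{v'}\geq0.7\gamma$ on $Z_x$. This gives $f_{v'}(y)\geq0.67\gamma$, contradicting $\norm{y-v'}\leq\varepsilon$.
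\end{proof}

\section{Active Vertices}\label{secactive}

To use fewer passes, we replace the quadratic term in $\Psi$ by a random linear term. A vertex can nearly maximize the resulting function only if few well-separated points around it are comparably far from the working hull. Such vertices are easy to approach, and it is enough to make progress on them.

Throughout this section $3t/4<\max_P\varphi\leq t$ and $0<\rho\leq1/100$. Put
\[
\eta=\rho^2t,\qquad\Lambda=\sqrt{\ln K},\qquad\lambda_g(x)=\frac{t\,g^Tx}{64\Lambda},\qquad\Phi_g=\max_P(\varphi+\lambda_g).
\]
By convexity the maximum is attained at a vertex. Call $g$ {\it regular} if $|\lambda_g|\leq t/16$ on $P$. By a union bound over the vertices, this fails with probability at most $2K^{-7}$.

\begin{definition}
For a vertex $v$, let $E_v$ be the event that $g$ is regular and $\varphi(v)+\lambda_g(v)>\Phi_g-\eta$. We say $v$ is {\it active} if $\Pr(E_v)\geq K^{-2}$. A {\it round} is an enlargement of $Z$ that lowers $\varphi$ by at least $\eta$ at every active vertex.
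\end{definition}

\begin{lemma}\label{lemrounds}
A phase is complete after at most $\lceil4/\rho^2\rceil$ rounds.
\end{lemma}

\begin{proof}
With probability at least $1-2K^{-7}-K^{-1}\geq1/2$, the vector $g$ is regular and $E_v$ holds for no inactive vertex. For these $g$, a round lowers $\Phi_g$ by at least $\eta$. It does not raise $\Phi_g$ for any $g$. Hence $\E\Phi_g$ drops by at least $\eta/2$. Initially $\E\Phi_g\leq2t$ by Proposition~\ref{propgauss}(ii), and always $\E\Phi_g\geq\max_P\varphi$.
\end{proof}

\begin{lemma}\label{lemdirections}
Let $g$ be regular, and consider the points $x\in P$ with $\varphi(x)+\lambda_g(x)>\Phi_g-3\eta$. Each has $\varphi(x)>5t/8-3\eta$. Among any $K+1$ of them, two have directions less than $7\rho$ apart.
\end{lemma}

\begin{proof}
The first claim holds because $\Phi_g>11t/16$ and $\lambda_g(x)\leq t/16$. Given such an $x$, let $v$ be a vertex maximizing $w(x)^Ty+\lambda_g(y)$. By (\ref{eqconvex}),
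\[
\Phi_g\geq\varphi(v)+\lambda_g(v)\geq\varphi(x)+\lambda_g(x)+\tfrac12\varphi(v)\norm{w(v)-w(x)}^2.
\]
So the first claim applies to $v$, and $\varphi(v)\geq t/2$. It follows that $\norm{w(v)-w(x)}^2<12\rho^2<(3.5\rho)^2$. Among $K+1$ points, two give the same $v$.
\end{proof}

Let $B(v,\delta)$ denote the closed ball of radius $\delta$ about $v$.

\begin{lemma}\label{lemactive}
Let $v$ be active, and put $A_v=\{y\in P:\varphi(y)\geq\varphi(v)-5\eta\}$.

(i) We have $\varphi\geq t/2$ on $A_v$.

(ii) For every $\delta>0$, $\omega\big(\conv(A_v)\cap B(v,\delta)\big)\leq(384\rho^2+2\delta)\Lambda$.

(iii) Every $y\in P\cap B(v,\rho^2)$ has $\varphi(y)\leq\varphi(v)+2\eta$.

(iv) Among any $K+1$ points $y\in P\cap B(v,\rho^2)$ with $\varphi(y)\geq\varphi(v)-\eta$, two have directions less than $7\rho$ apart.
\end{lemma}

\begin{proof}
(i): By Lemma~\ref{lemdirections}, $\varphi>5t/8-8\eta\geq t/2$ on $A_v$.

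(ii): On $E_v$, every $y\in A_v$ satisfies $\lambda_g(y-v)\leq6\eta$, that is, $g^T(y-v)\leq384\rho^2\Lambda$. This extends to $\conv(A_v)$. The maximum of $g^T(y-v)$ over $\conv(A_v)\cap B(v,\delta)$ is a $\delta$-Lipschitz function of $g$. It is at most $384\rho^2\Lambda$ with probability at least $K^{-2}$. By Proposition~\ref{propgauss}(i), its mean exceeds this value by at most $2\delta\Lambda$.

(iii) and (iv): For a fixed $y\in B(v,\rho^2)$ we have $\Pr(\lambda_g(y-v)<-\eta/16)\leq K^{-8}$. Since $(K+1)K^{-8}<K^{-2}$, some $g\in E_v$ satisfies $\lambda_g(y-v)\geq-\eta/16$ for all the given points $y$. For this $g$,
\[
\varphi(y)+\lambda_g(y)>\Phi_g+\varphi(y)-\varphi(v)-\tfrac{17}{16}\eta.
\]
The left side is at most $\Phi_g$, which gives (iii). In (iv) the right side exceeds $\Phi_g-3\eta$, so Lemma~\ref{lemdirections} applies.
\end{proof}

\section{A Matching Upper Bound}\label{secupper}

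We now carry out a round in one deterministic pass. We use a hierarchy of nets, as in \citet{kl}, but limit the number of children of each node. Gaussian vectors enter only the analysis.

Let $s\geq1$, and suppose $\rho=(t\sqrt s)^{1/3}\leq1/100$. Put $\delta=t/(28\rho)$, so that $\delta\leq\rho^2$. Let $D$ be the least integer with $2^{1-D}\leq\delta$. For $1\leq i\leq D$, let $N_i$ be the least integer with
\begin{equation}\label{eqcapacity}
c_0\sqrt{\ln N_i}>(8+384\cdot2^i\rho^2)\Lambda.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf Net Round $(Z,t,s)$}
\begin{itemize}
\item {\bf Step 0.} For each possible value of $\lfloor\varphi/\eta\rfloor$, start a tree whose root is centered at the origin. For each input point $x$ with $\varphi(x)\geq t/2$, go to the root of tree $\lfloor\varphi(x)/\eta\rfloor$ and perform Steps 1 and 2.
\item {\bf Step 1.} For $i=1,\dots,D$, move to a child whose center is within $2^{-i}$ of $x$. If there is none and the node has fewer than $N_i$ children, create a child centered at $x$ and move to it. Otherwise reject $x$.
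\item {\bf Step 2.} Each leaf keeps a list of points. If a listed point has direction within $7\rho$ of $w(x)$, do nothing. If not, append $x$ when the list has fewer than $K$ points, and otherwise reject $x$.
\item {\bf Step 3.} At the end of the pass, add all listed points to $Z$.
\end{itemize}
\end{minipage}}
\end{center}

\begin{lemma}\label{lemnet}
Suppose $\max_P\varphi\leq t$. Net Round stores $K^{O(s+\log(1/\rho))}$ points besides $Z$. If $\max_P\varphi>3t/4$, it lowers $\varphi$ by at least $\eta$ at every active vertex.
\end{lemma}

\begin{proof}
We have $2^D<4/\delta=112\sqrt s/\rho^2$. By (\ref{eqcapacity}),
\[
\sum_{i\leq D}\ln N_i=O(D+4^D\rho^4)\ln K=O(s+\log(1/\rho))\ln K.
\]
There are $O(\rho^{-2})$ trees and at most $K$ points in each list. This proves the memory bound.

Let $v$ be active. Every input point $y$ stored in its tree has $\varphi(y)\geq\varphi(v)-\eta$. If $v$ were rejected at level $i$ of Step 1, the children of the current node would give $N_i$ points of $A_v\cap B(v,4\cdot2^{-i})$ at pairwise distances above $2^{-i}$. Sudakov's inequality and Lemma~\ref{lemactive}(ii) would then contradict (\ref{eqcapacity}).

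Points that reach the same leaf are within $\delta\leq\rho^2$ of each other. So a rejection of $v$ in Step 2 would contradict Lemma~\ref{lemactive}(iv).

Hence some listed point $x$ has $\norm{x-v}\leq\delta$ and $\norm{w(x)-w(v)}\leq7\rho$. By Lemma~\ref{lemprogress} with $r=7\rho$, $\varphi(v)$ drops by at least $49\eta/32$.
\end{proof}

\begin{thm}\label{thmupper}
For every $p\geq1$, there is a $p$-pass algorithm that finds the vertices of any $(K,\gamma)$-input while storing
\[
K^{O(1/(\gamma^2p^3)+\log2p)}
\]
points. It is deterministic if $p\geq8$.
\end{thm}

\begin{proof}
For $p<8$ use Proposition~\ref{propone}. Let $p\geq8$, let $s\geq1$ be a parameter, and put $t_0=10^{-6}/\sqrt s$. After the normalizing pass, use one pass to select a maximal $t_0$-separated subset $Z$ of $S$. Then $\max_P\varphi\leq t_0$. By Proposition~\ref{propgauss}(ii) and (iii), $|Z|\leq K^{O(s)}$.

For each $t=t_0(3/4)^j$ that exceeds $\gamma/100$, run Net Round $\lceil4/\rho^2\rceil$ times. By Lemmas~\ref{lemrounds} and~\ref{lemnet}, this completes the phase. Then apply Lemma~\ref{lemexact}.

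Since $\rho^{-2}=(t^2s)^{-1/3}$, the lengths of the phases are bounded by a geometric series. The total number of passes is at most $4+C(\gamma^2s)^{-1/3}$ for an absolute constant $C$. It is at most $p$ if we take $s=\max\{1,(2C)^3/(\gamma^2p^3)\}$. In particular $\rho^{-2}\leq p$ in each phase. So all passes together store $K^{O(s+\log p)}$ points.
\end{proof}

\section{Polynomial Memory via Random Projections}\label{secpoly}

The term $\log2p$ in Theorem~\ref{thmupper} comes from the depth of the trees. To remove it, we replace the leaves by cells in a random projection to $O(\log K)$ dimensions, and we treat only a sample of the cells. This works because all cells can be served by the same $K$ vertices.

\begin{lemma}\label{lemsample}
Let $X$ be a random subset of $\overline S$, and let $V$ be the union of $K^3$ independent copies of $X$. With probability at least $1-Ke^{-K}$, a fresh copy satisfies $\Pr(X\not\subseteq V\mid V)\leq1/K$.
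\end{lemma}

\begin{proof}
A vertex that lies in $X$ with probability at least $K^{-2}$ is missing from $V$ with probability at most $e^{-K}$. The other vertices together meet $X$ with probability at most $1/K$.
\end{proof}

\begin{lemma}\label{lemcover}
Let $x\in P$, $0<\varepsilon<1$, and let $A:\mathbb R^m\to\mathbb R^k$ be linear with $\norm{A(y-x)}\leq5$ on $P$. Put $h=\lfloor k\log_K(10/\varepsilon)\rfloor+1$. With probability at least $1-hKe^{-K}$, in $h$ passes and with $O(K^3)$ stored points, we can find $V\subseteq\overline S$ such that some $y\in\conv(V)$ has $\norm{A(y-x)}\leq\varepsilon$.
\end{lemma}

\begin{proof}
Start with $V=\emptyset$. Let $U$ be the set of $u$ in the unit ball of $\mathbb R^k$ with $u^TA(v-x)<0$ for all $v\in V$. While $U$ is nonempty, each pass draws $K^3$ uniform points $u\in U$ and adds to $V$ the vertex that maximizes $u^TAy$. This vertex excludes $u$ from $U$. By Lemma~\ref{lemsample}, with the stated probability each pass divides the volume of $U$ by at least $K$.

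If $Ax$ is still farther than $\varepsilon$ from $A\conv(V)$, there is a unit vector $u$ with $u^TA(v-x)<-\varepsilon$ on $V$. Then $U$ contains the ball of radius $\varepsilon/10$ about $u/2$. After $h$ passes, $U$ is too small for this.
\end{proof}

\begin{thm}\label{thmpoly}
A randomized algorithm finds the vertices of any $(K,\gamma)$-input in $O(\gamma^{-2/3}\log^2(2/\gamma))$ passes while storing $K^{O(1)}$ points.
\end{thm}

\begin{proof}
If $K\leq\gamma^{-2/3}$, find one vertex per pass. Otherwise, replacing $K$ by a fixed power, we may assume that $K$ exceeds both $100/\gamma$ and a large absolute constant.

Start with $Z=\{0\}$ and $t=1$, and use $\rho=t^{1/3}/100$ in each phase. We implement a round in $O(\log^2(2/t))$ passes, with failure probability $O(K^{-7})$. By Lemma~\ref{lemrounds}, $O(\gamma^{-2/3})$ rounds bring $\max_P\varphi$ down to $\gamma/100$. Lemma~\ref{lemexact} then finishes the proof. Each round begins by checking that $\max_P\varphi>3t/4$. It keeps $\varphi$ and $w$ fixed until its end.

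{\it Directions.} Draw $K^3$ vectors $g$. In one pass, find $\Phi_g$ for each and test regularity. In a second pass, for each regular $g$, consider the input points with $\varphi+\lambda_g>\Phi_g-\eta$. Keep a maximal set of them whose directions are more than $7\rho$ apart. Let $W$ be the set of all directions kept. By Lemma~\ref{lemdirections}, $|W|\leq K^4$. With probability at least $1-Ke^{-K}$, the direction of every active vertex is within $7\rho$ of $W$.

{\it Projection.} Let $m'=\lceil10^6\ln K\rceil$ and $J=G/\sqrt{m'}$, where $G$ is a fresh $m'\times m$ Gaussian matrix. With probability $1-O(K^{-7})$, we have $\norm{Jy}\leq2$ at all vertices, hence on $P$, and every active $v$ satisfies
\begin{equation}\label{eqjl}
y\in A_v,\quad\norm{J(y-v)}\leq\rho^2/2\quad\Longrightarrow\quad\norm{y-v}\leq\rho^2.
\end{equation}
To see (\ref{eqjl}), let $T$ be the set of unit vectors $u$ with $v+\rho^2u\in\conv(A_v)$. If $y\in A_v$ and $\norm{y-v}>\rho^2$, then $(y-v)/\norm{y-v}\in T$. By Lemma~\ref{lemactive}(ii), $\omega(T)\leq386\Lambda$. Gordon's inequality with $\tau=4\Lambda$ gives $\norm{Ju}>1/2$ on $T$, except with probability $K^{-8}$.

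{\it Cells.} Fix a $(\rho^2/8)$-net of the ball of radius $2$ in $\mathbb R^{m'}$, of size at most $(33/\rho^2)^{m'}$. A {\it cell} is a triple $(z,b,c)$, where $z$ is in the net, $b\in[t/4,t]$ is a multiple of $\eta$, and $c\in W$. It contains the input points $x$ with
\[
\norm{Jx-z}\leq\rho^2/8,\qquad b\leq\varphi(x)<b+\eta,\qquad\norm{w(x)-c}\leq7\rho.
\]
There are $K^{O(\log(2/t))}$ cells, and every active vertex lies in one. A set $V\subseteq\overline S$ {\it serves} the cell if some $y\in\conv(V)$ satisfies
\begin{equation}\label{eqserve}
\norm{Jy-z}\leq\rho^2/4,\qquad\varphi(y)\geq b-4\eta+\tfrac t{32}\norm{w(y)-c}^2.
\end{equation}

{\it Serving all nonempty cells completes the round.} Let $v$ be an active vertex in the cell $(z,b,c)$, and let $y$ satisfy (\ref{eqserve}). Then $y\in A_v$, and (\ref{eqjl}) gives $\norm{y-v}\leq\rho^2$. By Lemma~\ref{lemactive}(iii), $\varphi(y)<b+3\eta$. So (\ref{eqserve}) yields $\norm{w(y)-c}\leq15\rho$, and hence $\norm{w(y)-w(v)}\leq22\rho$. Since $88\rho^3\leq t$, Lemma~\ref{lemprogress} applies with $r=22\rho$. Adding $V$ to $Z$ therefore lowers $\varphi(v)$ by at least $\eta$.

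{\it Serving one cell.} Let $x$ be the first input point of the cell. Apply Lemma~\ref{lemcover} with $Ay=(Jy,w(x)^Ty)$ and $\varepsilon=\eta/8$. This takes $O(\log(2/t))$ passes. The resulting $y$ satisfies the first condition in (\ref{eqserve}). By (\ref{eqconvex}), $\varphi(y)\geq b-\eta/8\geq t/8$. Using (\ref{eqconvex}) again,
\[
\varphi(y)\geq b-\tfrac\eta8+\tfrac t{16}\norm{w(y)-w(x)}^2
\geq b-\tfrac\eta8+\tfrac t{16}\big(\tfrac12\norm{w(y)-c}^2-49\rho^2\big).
\]
This gives the second condition.

Fix the random bits of this procedure for all cells in advance. With probability at least $1-K^{O(\log K)}e^{-K}$, it then assigns to every nonempty cell a set of vertices that serves it.

{\it Serving all cells.} Start with $V=\emptyset$. Draw $K^3$ independent uniform samples from the nonempty cells not yet served by $V$. This takes one pass: for each sample, order the cells at random, and keep the earliest such cell together with its first point. Serve the sampled cells in parallel, and add the vertices found to $V$.

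By Lemma~\ref{lemsample}, except with probability $Ke^{-K}$, this divides the number of unserved nonempty cells by at least $K$. After $O(\log(2/t))$ repetitions none is left. The round takes $O(\log^2(2/t))$ passes and stores $K^{O(1)}$ points.
\end{proof}

\begin{cor}
There is an absolute constant $c>0$ such that the following hold for $K\geq\gamma^{-12}$, in the worst case over $(K,\gamma)$-inputs.

(i) If $\gamma^2p^3\log2p\leq c$, the least number of stored points with which $p$ passes suffice is $K^{\Theta(1/(\gamma^2p^3))}$.

(ii) For each sufficiently large constant $C$, the least number of passes with which $K^C$ stored points suffice lies between $\Omega(\gamma^{-2/3})$ and $O(\gamma^{-2/3}\log^2(2/\gamma))$.
\end{cor}

\begin{proof}
A point of the inputs in Theorem~\ref{thmlower} takes $O(K\log K)$ bits. So that theorem requires $K^{1/(1280\gamma^2p^3)-O(1)}$ stored points whenever $\gamma^2p^3\leq1/128$. Combine this with Theorems~\ref{thmupper} and~\ref{thmpoly}.
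\end{proof}

\section{Conclusion}

Robustness allows the $K$ scans of AVTA to be replaced by a number that depends on $\gamma$ alone. For $K\geq\gamma^{-12}$ and polynomial memory, that number is $\gamma^{-2/3}$ up to a factor $O(\log^2(2/\gamma))$. With a constant number of passes, no algorithm improves on random linear functions by more than a constant factor in the exponent of the memory.

Two questions remain open. With only $O(K)$ stored points, our bounds on the number of passes are $\Omega(\gamma^{-2/3})$ and $O(\gamma^{-1})$. Also, our hard inputs are long, and we do not know how many passes are needed when $n$ is polynomial in $K$.

\end{document}
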